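# Causal Forecasting without Overlap: A Smoothness Threshold and Minimax Rates for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric guarantees for prediction under interventions normally require overlap: the states that an intervention produces must also occur in the data. Time series driven by discrete shocks or by deterministic chaos can violate this completely, because their states lie on a thin attractor. We show that causal forecasting is nevertheless possible, and we determine its cost. The governing quantity is the ratio $\kappa$ of the fastest to the slowest contraction rate of the process. If the forecaster and the true mechanism have smoothness $\beta>\kappa$, then small statistical error forces small error in the predicted response to shift interventions. For almost every stable vector autoregression (VAR), both the threshold and the resulting exponent $1-\kappa/\beta$ are optimal among guarantees that hold for all noise laws. From $n$ observations of a process of dimension $\gamma\le2\beta$, the response can be estimated at the rate $n^{-\rho+o(1)}$, where
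$$\frac1\rho=\frac{2\beta}{\beta-\kappa}+\frac{\gamma}{\beta-1}.$$
We prove this for linear, nonlinear and chaotic autoregressions under a nondegeneracy condition. We give matching lower bounds for a family of VAR models that realizes every $\kappa>1$ and $\gamma>0$, and for a smooth chaotic system.

## 1 Introduction

Forecasting models are often asked what would happen if one of their inputs were changed. Vankadara et al. (2021) began a learning theory for this use. For a linear forecaster of a VAR process, they bounded the causal error by the statistical error times a multiple of the condition number of the autocovariance matrix. Their bound uses only the second moments of the noise. Their experiments with deep networks raise the question of what replaces it for flexible forecasters.

The usual nonparametric answer relies on overlap, and a time series may have none. Consider
$$x_t=\tfrac5{16}x_{t-1}-\tfrac1{64}x_{t-2}+\epsilon_t,\qquad \epsilon_t=\pm1\text{ with equal probability}.\tag{1}$$
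Its autocovariance matrix has condition number $17/9$, so the linear theory regards it as easy. Yet the state $(x_t,x_{t-1})$ lies on a Cantor set of dimension $1/2$, and almost every shift of $x_t$ produces a state that never occurs.

Suppose that a target series depends on this state through an unknown smooth function. We will see that with two derivatives, the effect of shifting $x_t$ cannot be identified from any amount of data. With three derivatives it can be estimated at the rate $n^{-4/25+o(1)}$, and no faster. Neither fact is visible in the condition number. We therefore ask:

> *When the data contain no overlap, how smooth must a forecasting problem be for accurate forecasts to yield accurate causal effects, and how many observations does this take?*

**Connection to Covariate Shift.** Nonparametric covariate shift theory quantifies how well the training distribution covers the test distribution. Here the two can be mutually singular, and the information has a different source. Histories that share their recent shocks lead to nearby states, which differ slightly in every direction. The dynamics determines how unequal these small differences are, and smoothness determines whether the smallest of them can be used.

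**Our Contributions.**

a. For VAR processes, we bound the causal error of every smooth forecaster by its statistical error and the powers of the companion matrix. For almost every VAR, no better exponent holds for all noise laws (Proposition 1).

b. We extend the bound to stable nonlinear processes and chaotic attractors, where Lyapunov exponents take the place of eigenvalues (Proposition 2).

c. Our main result is the minimax rate for estimating causal responses from one trajectory (Theorem 1). It is polynomially faster than the rate guaranteed by optimal statistical accuracy. The estimator that attains it needs no knowledge of the dynamics and comes with a finite-sample error certificate.

## 2 Causal Learning Theory without Overlap

**Notation.** The state of a series $x_t\in\mathbb R^d$ is $y_t=(x_t,\dots,x_{t-p+1})\in\mathbb R^D$, where $D=dp$. It is stationary with a compactly supported law $\mu$. We fix a closed ball $\mathcal X$ whose interior contains $\operatorname{supp}\mu$.

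The norm $\|g\|_\beta$ is the Hölder norm on $\mathcal X$. It bounds the derivatives of order less than $\beta$, together with the $(\beta-\lceil\beta\rceil+1)$-Hölder constant of those of order $\lceil\beta\rceil-1$. Throughout, $\beta>1$, and Taylor polynomials have degree $\lceil\beta\rceil-1$. Constants $C,c>0$ may depend on the process and on $\beta$.

We say that $\mu$ has *dimension at most* $\gamma$ if $\limsup_{r\to0}\log\mu(B(y,r))/\log r\le\gamma$ for $\mu$-almost every $y$. *Dimension at least* $\gamma$ is defined with $\liminf$.

**Statistical and Causal Models.** The series follows the structural equation $x_t=a(y_{t-1})+\epsilon_t$, with bounded i.i.d. shocks that may be discrete or zero. In state form,
$$y_t=T(y_{t-1})+E\epsilon_t,$$
where $E$ embeds $\mathbb R^d$ as the first block of $\mathbb R^D$. The target is $z_{t+\omega}=f(y_t)+\xi_t$, where $f(y)$ is its mean both given $y_t=y$ and under $do(y_t=y)$. Thus we assume causal sufficiency, as Vankadara et al. do. For a forecaster $\hat f$ we write $g=\hat f-f$.

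**Definition 2.1 (Statistical error).** The excess forecast error is $\mathcal S(g)=\int g^2\,d\mu$.

**Definition 2.2 (Causal error).** A shift intervention replaces $y_t$ by $y_t+\alpha v$. The forecaster mispredicts its effect by $g(y_t+\alpha v)-g(y_t)=\alpha\,\partial_vg(y_t)+o(\alpha)$. We call $|\nabla g(y)|$ the *response error* at $y$, and put $\mathcal G(g)=\int|\nabla g|^2\,d\mu$.

Shifts of $x_t$ are the relative interventions of Vankadara et al. (2021, Appendix C).

Some nondegeneracy is needed, since no data on a very smooth hypersurface reveal the response across it. Call a measure on a manifold *non-flat* if, for some finite $N$, it is not carried by countably many $C^N$ hypersurfaces. We consider three classes of processes.

- **(L) Linear.** $T(y)=Ay$, where the companion matrix $A$ is invertible and has spectral radius $\delta<1$. The covariance matrix of $y_t$ is nonsingular.
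- **(N) Nonlinear and stable.** On a convex neighbourhood of a compact convex set preserved by the dynamics, $T$ is $C^\infty$, has invertible derivative, and is a strict contraction in some norm. The law $\mu$ is non-flat.
- **(C) Chaotic.** There are no shocks, and $T$ is a $C^\infty$ diffeomorphism near $\operatorname{supp}\mu$. The law $\mu$ is ergodic, with positive and negative but no zero Lyapunov exponents. Its conditional measures on unstable manifolds have densities, so it is an SRB measure. Its conditional measures on stable manifolds are almost surely non-flat, with a common $N$.

**Definition 2.3 (Lyapunov ratio).** Let $\chi_{\min}\le\chi_{\max}$ be the smallest and largest absolute values of the negative Lyapunov exponents. The *Lyapunov ratio* is $\kappa=\chi_{\max}/\chi_{\min}$.

In class (L), $\kappa=\log\delta_{\min}/\log\delta$, where $\delta_{\min}$ is the smallest modulus of an eigenvalue of $A$.

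For finite-sample statements, we observe $(y_t,z_{t+\omega})$ for $t\le n$, and the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ variables independent of the states, with $\sigma>0$.

**Definition 2.4 (Minimax exponent).** Let $y\sim\mu$ be a test state independent of the data. An exponent $s$ is *attainable* if some estimator satisfies
$$\sup_{\|f\|_\beta\le1}\mathbb P\big(|\widehat{\nabla f}(y)-\nabla f(y)|>n^{-s}\big)\to0 .$$
The supremum of the attainable exponents is $\rho^*$.

## 3 Causal Generalization on Thin Attractors

We first state the results and then interpret them. All proofs are in Appendix B.

**Proposition 1 (The spectrum controls causal generalization (VAR)).**

(a) *For every process in class (L), every $m\ge0$ and every $g$ with $\|g\|_\beta\le1$,*
$$\sqrt{\mathcal G(g)}\le C\,\|A^{-m}\|\Big(\sqrt{\mathcal S(g)}+\|A^m\|^\beta\Big).\tag{2}$$
*Hence $\mathcal G\le C_\theta\,\mathcal S^\theta$ whenever $0<\theta<1-\kappa/\beta$. If $A$ is diagonalizable and $\beta>\kappa$, one may take $\theta=1-\kappa/\beta$.*

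(b) *For Lebesgue-almost every choice of stable VAR coefficients and every $\theta>\max\{0,1-\kappa/\beta\}$, there is a finitely supported, centred noise law with nonsingular covariance for which $\mathcal G\le C\mathcal S^\theta$ fails on $\{\|g\|_\beta\le1\}$ for every $C$.*

**Proposition 2 (Nonlinear and chaotic processes).** *Consider a process in class (L), (N) or (C). Let $\beta>\kappa$ and $0<\theta<1-\kappa/\beta$. Uniformly over $\|g\|_\beta\le1$,*
$$\mu\big(|\nabla g|^2>\mathcal S(g)^\theta\big)\to0\quad\text{as }\mathcal S(g)\to0 .$$
*If $\mathcal S(g)=0$, then $|g(y)|\le C\operatorname{dist}(y,\operatorname{supp}\mu)^{\beta-\kappa+1}$ on $\mathcal X$.*

The last statement concerns interventions of finite size. Each further derivative above the threshold identifies one more order of the nonlinear response.

To state the main result, define
$$\rho(\kappa)=\Big(\frac{2\beta}{\beta-\kappa}+\frac{\gamma}{\beta-1}\Big)^{-1}.$$
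Call a process in class (L) *separated* if its slowest modes reveal the last shock. Precisely, the shocks take finitely many values, and there is a linear map $\Pi$ into a Euclidean space such that $|\Pi Ay|=\delta|\Pi y|$ for all $y$ and the sets $\Pi(E\epsilon+A\operatorname{supp}\mu)$ are disjoint for distinct shock values $\epsilon$.

**Theorem 1 (Minimax rate of causal forecasting).**

(a) *Consider a process in class (L), (N) or (C) whose law has dimension at most $\gamma$. In class (C), assume that $\operatorname{supp}\mu$ is a topologically mixing, uniformly hyperbolic attractor, or that the states are sampled independently. If*
$$\beta>\kappa\quad\text{and}\quad\gamma(\kappa-1)<2\beta(\beta-1),\tag{3}$$
*then $\rho^*\ge\rho(\kappa)$. A single estimator, depending only on $\beta$, attains every exponent below $\rho(\kappa)$.*

(b) *Consider any stationary process whose law has dimension at least $\gamma$. Suppose that $\operatorname{supp}\mu\subset\{H=0\}$, where $H$ is locally of Hölder class $C^{\kappa'}$ on $\mathbb R^D$, $\kappa'>1$, and $\partial_vH\ne0$ on $\operatorname{supp}\mu$. If $\beta\le\kappa'$, then $\partial_vf$ is not identifiable at any state. If $\beta>\kappa'$, then $\rho^*\le\rho(\kappa')$, even if only $\partial_vf$ is to be estimated.*

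(c) *Consider any separated VAR with $\kappa>1$, or the chaotic system of Example 3 below. The law $\mu$ has an exact dimension $\gamma$. The response is not identifiable if $\beta<\kappa$, and under (3),*
$$\rho^*=\Big(\frac{2\beta}{\beta-\kappa}+\frac{\gamma}{\beta-1}\Big)^{-1}.$$
*For a separated VAR, identification also fails at $\beta=\kappa$, and $\gamma=h/\log(1/\delta)$, where $h$ is the Shannon entropy of a shock.*

When $\beta>\kappa$, the second condition in (3) holds whenever $\gamma\le2\beta$.

**Why there is a threshold.** Take several histories that share their last $m$ shocks. Their states differ by about $\delta^m$ along the slowest mode and by about $\delta_{\min}^m$ along the fastest. To isolate the effect of the fast mode, we must cancel the much larger variation along the slow one. A Taylor polynomial does this up to an error $\delta^{\beta m}$. The fast effect remains visible when
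$$\delta^\beta<\delta_{\min},$$
which is the condition $\beta>\kappa$. For linear forecasters, the guarantee deteriorates gradually as a process approaches the boundary of stability. For smooth forecasters, the guarantee valid for all noise laws disappears at a threshold inside the stable region.

**The optimal estimator uses two scales.** To reach accuracy $a$, the comparisons just described must be made at the scale $r=a^{1/(\beta-\kappa)}$. Each is very noisy. However, the response is itself $(\beta-1)$-smooth, so comparisons can be pooled over the larger scale $R=a^{1/(\beta-1)}$. About $nR^\gamma$ observations are pooled, each carrying a signal of size $r^\beta$. The rate solves $nR^\gamma r^{2\beta}=1$. When $\kappa=1$ the scales coincide, and we recover the exponent $(\beta-1)/(2\beta+\gamma)$ of Stone (1980).

**Statistical optimality does not imply causal optimality.** The usual optimal excess risk in dimension $\gamma$ is $n^{-2\beta/(2\beta+\gamma)}$. Inserting it in Proposition 1 gives the response exponent $(\beta-\kappa)/(2\beta+\gamma)$. On a separated VAR, there are forecasters with this statistical accuracy whose response error is that large everywhere on the attractor; see (9). Yet
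$$\rho(\kappa)=\frac{\beta-\kappa}{2\beta+\gamma\frac{\beta-\kappa}{\beta-1}}$$
is strictly larger whenever $\kappa>1$ and $\gamma>0$.

**The accuracy can be certified from the data.** For a state $y$ and a direction $v$, put
$$m_n(y,v)=\sup\Big\{|\partial_vg(y)|:\ \|g\|_\beta\le1,\ \sum_{t\le n}g(y_t)^2\le1\Big\}.\tag{4}$$
This is the largest causal disagreement between two smooth forecasters that the sample can barely distinguish. It depends only on the observed states. Our estimator is the bias–variance balancing linear estimator of Donoho (1994). Conditionally on any trajectory, its error is at most
$$2m_n(y,v)\big(\|f\|_\beta+\sigma\sqrt{2\log(2/\tau)}\big)$$
with probability at least $1-\tau$. The content of Theorem 1(a) is that the dynamics makes $m_n$ small.

## 4 Examples

**Example 1 (Binary shocks).** Every scalar AR($p$) process with nonzero last coefficient, equally likely shocks $\pm1$ and $\delta<1/2$ is separated. Indeed, a suitably normalized left eigenvector for a leading eigenvalue $\lambda$ maps $y_t$ to $\sum_{k\ge0}\lambda^k\epsilon_{t-k}$, and the first term dominates the rest. Hence $\gamma=\log2/\log(1/\delta)$.

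The process (1) has eigenvalues $1/4$ and $1/16$, so $\kappa=2$ and $\gamma=1/2$. For $\beta=3$, Theorem 1 gives $\rho^*=4/25$. The dimension alone would suggest $4/13$.

**Example 2 (All parameter values occur).** Given $\kappa>1$ and $\gamma>0$, choose an integer $k>\max\{1,\gamma\}$ and let $\delta=2^{-k/\gamma}<1/2$. Take $A=\operatorname{diag}(\delta I_k,\delta^\kappa)$. Let a shock consist of $k$ independent signs followed by their product. This VAR is separated by its first $k$ coordinates, and it has ratio $\kappa$ and dimension $\gamma$.

**Example 3 (Deterministic chaos).** Let $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with larger eigenvalue $\lambda$, and let $0<b<1/\lambda$. On $\mathbb T^2\times\mathbb R$ consider
$$T(u,s)=(Mu,\ bs+\cos2\pi u_1),$$
a system of the type studied by Kaplan, Mallet-Paret and Yorke (1984). Our arguments are local, so they apply on this flat state space. The attractor is the graph of
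$$\Psi(u)=\sum_{k\ge0}b^k\cos2\pi(M^{-k-1}u)_1,$$
and $\mu$ is the lift of Lebesgue measure to it. Here $\gamma=2$ and $\kappa=\log(1/b)/\log\lambda$.

In the data, $s$ is a continuously differentiable function of $u$. Nevertheless, the effect of changing $s$ while holding $u$ fixed can be estimated when $\beta>\kappa$.

## 5 Related Work

**Causal Forecasting.** The problem is due to Vankadara et al. (2021), whose guarantees concern linear forecasters. Carlson and Shephard (2026) give conditions on the assignment mechanism under which time series predictions have a causal meaning. We take that meaning as given and ask what can be learned about states that are never visited.

**Covariate Shift and Low-Dimensional Designs.** Kpotufe and Martinet (2021) and Pathak, Ma and Wainwright (2022) obtain rates when the training law charges small balls around the test points. Regression rates adapt to the dimension of a smooth design manifold (Bickel and Li, 2007), but only tangential derivatives can then be estimated (Aswani, Bickel and Tomlin, 2011). Theorem 1 covers the range between that situation and full overlap.

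**Estimation of Treatment Effects.** The idea that an exposure can be separated from a smoother confounder is known for linear effects in spatial statistics (Paciorek, 2010; Bolin and Wallin, 2024). Rates involving two scales occur for heterogeneous effects under overlap (Kennedy et al., 2024). Our setting has neither linear effects nor overlap. The reduction to the modulus (4) is due to Donoho (1994); see also Armstrong and Kolesár (2018).

**Dynamical Systems and Fractal Analysis.** It has long been recognized that contracting directions are hard to learn from a trajectory (Eckmann and Ruelle, 1985), and neural models show the same difficulty (Ko, Giraldo and Lee, 2026). Shumaylov et al. (2025) prove identifiability of analytic systems, in particular from attractors of dimension greater than $D-1$. We allow finite smoothness and attractors of any codimension.

Ratios of contraction rates classically govern the smoothness of invariant manifolds (Hirsch, Pugh and Shub, 1977), and our lower bound builds on that phenomenon. Inequality (2) is a Gagliardo–Nirenberg inequality with loss. The link between such inequalities and polynomial inequalities on thin sets is due to Bos and Milman (1995); see also Jonsson and Wallin (1984). To our knowledge, the sharp threshold for autoregressions and the rate in Theorem 1 are new.

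## 6 Discussion and Conclusion

Causal generalization in forecasting does not require overlap. Without it, the answer depends on the smoothness of the problem and on how unevenly the process forgets its past.

The results have several limits.

- They determine exponents, so factors $n^{o(1)}$ are ignored. The sharp rates concern first-order responses.
- The finite-sample theory assumes that the noise of the target does not feed back into the states.
- Non-flatness is a hypothesis in classes (N) and (C).
- The upper bound is optimal given $(\kappa,\gamma)$, but individual processes can be easier, for instance when the noise has a density.

The exact exponent of a general nonlinear system remains open, as does the regime $\gamma(\kappa-1)\ge2\beta(\beta-1)$.

## Appendix A: Background

**Whitney extension** (Stein, 1970, Chapter VI, Theorem 4). Let $F\subset\mathbb R^k$ be compact and $\kappa>1$. Suppose that $\phi:F\to\mathbb R$ satisfies $|\phi|\le L$ and $|\phi(x)-\phi(x')|\le L|x-x'|^\kappa$. Then $\phi$ has an extension $\Psi$ with $\|\Psi\|_{C^\kappa(\mathbb R^k)}\le C_{k,\kappa}L$ and $\nabla\Psi=0$ on $F$.

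**Mollification.** Let $H$ be locally $C^\kappa$ with $\kappa>1$. Let $H_r$ be its convolution at scale $r\le1$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\kappa\rceil$ vanish. Write $|\cdot|_s$ for the Hölder seminorm of order $s$, with $|\cdot|_0$ the supremum norm. On bounded sets,
$$|H_r-H|\le Cr^\kappa,\qquad|\nabla H_r-\nabla H|\le Cr^{\kappa-1},\qquad|H_r|_s\le C\max\{1,r^{\kappa-s}\}.\tag{5}$$
The constants are proportional to the $C^\kappa$ norm of $H$ on a slightly larger set.

**Normal forms** (Kalinin and Sadovskaya, 2017, Section 2). Let $F_t=T+E\epsilon_{t+1}$ and $F^{(m)}=F_{m-1}\circ\dots\circ F_0$. In class (N), let $W_t$ be a fixed invariant open neighbourhood of the convex set. In class (C), let $W_t$ be the stable manifold of $y_t$.

For every large $N$ there is a stationary sequence of $C^N$ local diffeomorphisms $h_t$ from $W_t$ to its tangent space at $y_t$, with $h_t(y_t)=0$ and $Dh_t(y_t)=\mathrm{id}$, such that
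$$h_m\circ F^{(m)}=P_m\circ h_0,\qquad P_m\text{ a polynomial map of degree at most }\kappa.\tag{6}$$
The maps $h_t$ are constructed near $y_t$ and extended by the dynamics. In class (L), (6) holds with $W_t=\mathbb R^D$, $h_t(y)=y-y_t$ and $P_m=A^m$.

By the stable manifold and multiplicative ergodic theorems (Ruelle, 1979), almost surely every $y\in W_0$ satisfies $\operatorname{dist}_{W_m}(F^{(m)}y,y_m)\le e^{-(\chi_{\min}-o(1))m}$, and $\|DP_m(0)^{-1}\|=e^{(\chi_{\max}+o(1))m}$.

**Hyperbolic attractors** (Bowen, 1975). The SRB measure of a mixing, uniformly hyperbolic attractor is coded by a stationary finite-alphabet process that is exponentially $\psi$-mixing. The symbols at times $t-L,\dots,t+L$ determine $y_t$ up to $Ce^{-cL}$.

## Appendix B: Proofs of Main Results

### B.1 Population bounds

**Lemma 1 (No polynomial relations).** *In class (L), no nonzero polynomial vanishes on $\operatorname{supp}\mu$.*

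*Proof.* Let $V\subset\mathbb C^D$ be the Zariski closure of $\operatorname{supp}\mu$, and let $V'$ be the union of its irreducible components of maximal dimension. For each $\epsilon$ in the support of the noise, the affine bijection $y\mapsto Ay+E\epsilon$ maps $V$ into itself. It therefore permutes the components of $V'$.

So $V'$ is invariant under the group that these maps generate. This group contains the translations by $A^jE(\epsilon-\epsilon')$ for $j\ge0$. These vectors span $\mathbb R^D$, because the covariance of $y_t$ is nonsingular. An algebraic set invariant under a translation is invariant under all its complex multiples. Hence $V'=\mathbb C^D$. ∎

**Proof of Proposition 1(a).** Write $y_m=w+A^my_0$, where $w$ collects the last $m$ shocks and is independent of $y_0\sim\mu$. Condition on $w$, and let $P$ be the Taylor polynomial of $g$ at a point of $w+A^m\operatorname{supp}\mu$. On this set,
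$$|g-P|\le C\|A^m\|^\beta,\qquad|\nabla g-\nabla P|\le C\|A^m\|^{\beta-1}.$$
Put $Q(u)=P(w+A^mu)$. By Lemma 1, $L^2(\mu)$ defines a norm on the finite-dimensional space of polynomials of degree less than $\beta$. Hence $\|\nabla Q\|_{L^2(\mu)}\le C\|Q\|_{L^2(\mu)}$.

Now $|\nabla P(w+A^mu)|\le\|A^{-m}\|\,|\nabla Q(u)|$ and $\|A^{-m}\|\|A^m\|\ge1$. Combining these bounds and averaging over $w$ gives (2). For the remaining claims, choose $m$ with $\delta^{\beta m}\asymp\sqrt{\mathcal S}$, or let $m\to\infty$ if $\mathcal S=0$. The norms $\|A^m\|$ and $\|A^{-m}\|$ equal $\delta^m$ and $\delta^{-\kappa m}$ up to factors polynomial in $m$, and these factors are bounded when $A$ is diagonalizable. ∎

The next lemma is the only consequence of the geometry that the remaining upper bounds use.

**Lemma 2 (Responses from observational states).** *Consider class (L), (N) or (C), and let $\tau,\eta>0$. There is an integer $J$ such that, for all small $r$, there are jointly distributed points $Y^0,\dots,Y^J$, each with law $\mu$, for which the following holds with probability at least $1-\tau$:*
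$$|\nabla g(Y^0)|\le r^{-\kappa-\eta}\Big(\max_{1\le i\le J}|g(Y^i)|+r^\beta\Big)\quad\text{for all }\|g\|_\beta\le1.\tag{7}$$

*Proof.* **Contracting directions.** In classes (L) and (N), draw $u_1,u_2,\dots$ i.i.d. from $\mu$, independently of the process. In class (C), draw them conditionally i.i.d. from the stable conditional measure at $y_0$. Put $Y^0=y_m$ and $Y^i=F^{(m)}u_i$. Each has law $\mu$.

Conditionally on the process, no nonzero polynomial vanishes almost surely at $h_0(u_i)$. In class (L) this is Lemma 1. In the other classes it follows from non-flatness, since the preimage under $h_0$ of the zero set of a nonzero polynomial lies in countably many $C^N$ hypersurfaces.

Almost surely, therefore, finitely many of the points $h_0(u_i)$ determine every polynomial of degree at most $\beta\kappa$. We can thus choose deterministic $J$ and $K$ such that, with probability as close to one as we wish,
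$$|\nabla Q(0)|\le K\max_{i\le J}|Q(h_0(u_i))|\quad\text{for all }Q\text{ of degree at most }\beta\kappa.$$

Let $0<\eta'<\chi_{\min}$ and $m=\lceil\log(1/r)/(\chi_{\min}-\eta')\rceil$. By stationarity, after enlarging $K$, the local inverse $h_m^{-1}$ has $C^N$ norm at most $K$ on a ball of radius $1/K$, again with probability as close to one as we wish. For small $r$, the rates in Appendix A then give, outside an event of vanishing probability,
$$|h_m(Y^i)|\le r\quad(i\le J),\qquad\|DP_m(0)^{-1}\|\le e^{(\chi_{\max}+\eta')m}.$$

Let $P$ be the Taylor polynomial of $g\circ h_m^{-1}$ at $0$, and put $Q=P\circ P_m$. By (6), $Q$ has degree at most $\beta\kappa$, and $Q(h_0(u_i))=g(Y^i)+O_K(r^\beta)$. Therefore
$$|\nabla P(0)|\le C_K\,e^{(\chi_{\max}+\eta')m}\big(\max_i|g(Y^i)|+r^\beta\big).$$
The left side is the norm of the derivative of $g$ along $W_m$ at $Y^0$. For small $\eta'$ and $r$, the prefactor is at most $r^{-\kappa-\eta/2}$. This proves the lemma in classes (L) and (N).

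**Expanding directions in class (C).** Take a measurable partition into pieces of unstable manifolds, and parametrize each piece smoothly. Cut each parameter domain into cubes of side $r$. Given $Y^0$, draw further points independently from the conditional measure on its cube. They also have law $\mu$.

The conditional measures have densities. By the Lebesgue differentiation theorem, the rescaled positions of these points converge in law to independent uniform points of the unit cube. Sufficiently many uniform points almost surely determine every polynomial of degree less than $\beta$. Taylor's theorem then bounds the derivative along the unstable manifold by $Kr^{-1}(\max_i|g(Y^i)|+r^\beta)$, with probability as close to one as we wish for large $K$.

Finally, $\kappa\ge1$, and the angle between the stable and unstable spaces is almost surely positive. The two bounds together give (7). ∎

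**Proof of Proposition 2.** If $\mathcal S>0$, apply Lemma 2 with $r=\mathcal S^{1/(2\beta)}$. By Markov's inequality, $\max_i|g(Y^i)|\le r^{\beta-\eta}$ with probability at least $1-Jr^{2\eta}$. Hence $|\nabla g|\le2r^{\beta-\kappa-2\eta}$ on a set of measure at least $1-\tau-Jr^{2\eta}$. Since $\tau$ and $\eta$ are arbitrary, the first claim follows.

If $\mathcal S=0$, let $r\to0$ in (7). This gives $\nabla g=0$ almost everywhere, and hence on $\operatorname{supp}\mu$. Apply the same conclusion to the derivatives of order $j$, as long as $\beta-j>\kappa$. All derivatives of order at most $\lceil\beta-\kappa\rceil$ then vanish on $\operatorname{supp}\mu$. Taylor's theorem gives the stated bound with exponent $\min\{\beta,\lceil\beta-\kappa\rceil+1\}\ge\beta-\kappa+1$. ∎

### B.2 The finite-sample upper bound

Let $\mathcal P$ be the space of polynomials of degree less than $\beta$. For a finite, compactly supported measure $\nu$, the *leverage* $\ell_\nu(y)\in[0,\infty]$ is the smallest constant such that $P(y)^2\le\ell_\nu(y)\int P^2d\nu$ for all $P\in\mathcal P$.

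**Lemma 3 (Total leverage).** $\int\ell_\nu\,d\nu\le\dim\mathcal P$.

*Proof.* On $\operatorname{supp}\nu$, the leverage equals $\sum_ke_k^2$, where $(e_k)$ is an orthonormal basis of the image of $\mathcal P$ in $L^2(\nu)$. ∎

**Lemma 4 (From the modulus to an estimator).** *There are weights $w_t$, depending only on $\beta$, $y$, $v$ and the observed states, such that $\sum_tw_tz_{t+\omega}$ estimates $\partial_vf(y)$ with conditional bias at most $2m_n\|f\|_\beta$ and conditional standard deviation at most $2m_n\sigma$.*

*Proof.* Give $C^\beta\times\mathbb R^n$ the maximum of the Hölder and Euclidean norms. On the subspace of pairs $(g,(g(y_t))_t)$, the functional $\partial_vg(y)$ has norm $m_n$. By the Hahn–Banach theorem,
$$\partial_vg(y)=B(g)+\sum_tw_tg(y_t)\qquad\text{with}\quad\|B\|+|w|\le m_n.$$
The estimation error is then $-B(f)+\sum_tw_t\xi_t$. Allowing a factor of two lets us choose $w$ measurably from a countable dense set. ∎

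**Proof of Theorem 1(a).** By Lemma 4, applied to each coordinate direction, it suffices to show that $m_n(y,v)\le n^{-\rho(\kappa)+o(1)}$ in probability. Put
$$a=n^{-\rho(\kappa)},\qquad r=a^{1/(\beta-\kappa)},\qquad R=a^{1/(\beta-1)}.$$
Then $nR^\gamma r^{2\beta}=1$, and (3) gives $nr^\gamma\ge n^c$. Fix small $\tau,\eta>0$, and write $X\preceq X'$ if $X\le n^{C\eta}X'$ for large $n$, with $C$ independent of $\eta$. Below, $g$ ranges over the set in (4). None of the exceptional events depends on $g$.

**Step 1: independent states.** Let $L=\lceil n^\eta\rceil$ and $n'=\lfloor n/L\rfloor$. The states $y_L,y_{2L},\dots$ can be coupled with an i.i.d. sample $u_1,\dots,u_{n'}$ from $\mu$ so that $\max_j|y_{jL}-u_j|\le1/n$ with probability tending to one.

In classes (L) and (N), obtain $u_j$ by restarting the process at time $(j-1)L$ from an independent draw of $\mu$, and reusing the shocks. In class (C), use Berbee's (1979) coupling to make the symbol blocks of radius $\lfloor L/3\rfloor$ independent, and draw $u_j$ from $\mu$ conditionally on its block. The failure probability is at most $Cne^{-cL}$. On the coupling event, $\sum_jg(u_j)^2\le C$.

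**Step 2: function values at the fine scale.** Let $Q(y)$ be the cube containing $y$ in a grid of side $r$. We claim that $\mu(Q(y))\ge r^{\gamma+\eta}$ with probability tending to one. The points with $\mu(B(y,r))\ge r^{\gamma+\eta/2}$ have mass tending to one, and they meet at most $Cr^{-\gamma-\eta/2}$ cubes. Among these cubes, those of mass below $r^{\gamma+\eta}$ have total mass $o(1)$, which proves the claim.

Let $u_0\sim\mu$ be a fresh point and $Q=Q(u_0)$. Let $\ell$ be the leverage of $u_0$ for the counting measure of the points $u_0,\dots,u_{n'}$ that lie in $Q$. By exchangeability and Lemma 3, each fixed cube $Q'$ satisfies
$$\mathbb E[\ell\,\mathbf 1\{u_0\in Q'\}]\le\frac{\dim\mathcal P}{n'+1}.$$
Multiplying by $n'\mu(Q')$ and summing gives $\mathbb E[n'\mu(Q)\ell]\le\dim\mathcal P$. By Markov's inequality and $nr^\gamma\ge n^c$, with probability tending to one,
$$\ell\le\frac{n^\eta}{n'\mu(Q)}\le\frac12,\qquad\#\{j\ge1:u_j\in Q\}\le n^\eta n'\mu(Q).$$
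The first bound gives $P(u_0)^2\le2\ell\sum_{j\ge1,\,u_j\in Q}P(u_j)^2$ for all $P\in\mathcal P$. Take $P$ to be a Taylor polynomial of $g$ on $Q$. Then, for all $g$,
$$g(u_0)^2\preceq\frac1{n\mu(Q(u_0))}\sum_{j\ge1,\ u_j\in Q(u_0)}g(u_j)^2+r^{2\beta}.\tag{8}$$
The first term on the right has $\mu$-integral over $u_0$ at most $n^{-1}\sum_jg(u_j)^2\le C/n$.

**Step 3: average responses.** Draw $Y^0,\dots,Y^J$ from Lemma 2, independently of the sample. Let $\mathcal E$ be the event that (7) holds and that (8) holds at each of $Y^1,\dots,Y^J$. Define
$$\nu(\cdot)=\mathbb P(Y^0\in\cdot\,,\ \mathcal E\mid\text{sample}).$$
Then $\nu\le\mu$, and the expected total mass of $\nu$ is at least $1-\tau-o(1)$. Square (7), insert (8), and use that each $Y^i$ has law $\mu$. For every Borel set $U$, this gives
$$\int_U|\nabla g|^2d\nu\preceq r^{-2\kappa}\Big(\frac1n+r^{2\beta}\mu(U)\Big).$$

**Step 4: pooling at the coarse scale.** Let $U=U(y)$ be the cube containing $y$ in a grid of side $R$, and let $\ell(y)$ be the leverage of $y$ for $\nu|_U$. By Lemma 3,
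$$\int\mu(U(y))\,\ell(y)\,d\nu(y)\le\dim\mathcal P.$$
Hence, outside a set of $\nu$-measure $o(1)$, we have $\ell(y)\le n^\eta/\mu(U)$ and, as in Step 2, $\mu(U)\ge R^{\gamma+\eta}$. Since $\nu\le\mu$, the set where both hold has expected $\mu$-measure at least $1-\tau-o(1)$.

On $U$, each component of $\nabla g$ is within $CR^{\beta-1}$ of a polynomial in $\mathcal P$. At each point of the set just described, therefore,
$$|\nabla g(y)|^2\preceq\frac1{\mu(U)}\int_U|\nabla g|^2d\nu+R^{2(\beta-1)}\preceq\frac{r^{-2\kappa}}{nR^\gamma}+r^{2(\beta-\kappa)}+R^{2(\beta-1)}=3a^2.$$
Since $\tau$ and $\eta$ are arbitrary, the proof is complete. ∎

### B.3 Lower bounds

**Proof of Theorem 1(b).** If $\beta\le\kappa'$, the mechanisms $f=\pm cH$ generate the same data and have different responses at every state.

Now let $\beta>\kappa'$ and fix $s>\rho(\kappa')$. Put $a=n^{-s}$, and define $r\le R$ by $r^{\beta-\kappa'}=R^{\beta-1}=a$. By (5), for small $r$,
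$$\|aH_r\|_\beta\le C,\qquad\text{and on }\operatorname{supp}\mu,\quad|aH_r|\le Cr^\beta,\quad|\partial_v(aH_r)|\ge ca.\tag{9}$$

We localize this function. Take a grid of side $R$, and call the concentric cube of half the side length the *core* of a grid cube. By averaging over translations of the grid, we can arrange that the cores have total mass at least $2^{-D}$.

For each cube $U$ that meets $\operatorname{supp}\mu$, let $\psi_U$ be a smooth cutoff supported inside $U$ and equal to one on its core, with $|\psi_U|_q\le CR^{-q}$. On $U$,
$$|aH_r|_q\le CR^{\beta-q}\qquad(0\le q\le\beta).$$
For $q\le1$, this holds because $H_r$ is Lipschitz and is $O(r^{\kappa'})$ somewhere in $U$. For $q\ge1$, it follows from (5), since $a\le R^{\beta-q}$ and $ar^{\kappa'-q}=r^{\beta-q}\le R^{\beta-q}$.

By the Leibniz rule, $g_U=a\psi_UH_r$ satisfies $\|g_U\|_\beta\le C$. The supports are disjoint. So for a small constant $c$, every function $f=c\sum_U\pm g_U$ satisfies $\|f\|_\beta\le1$. Choose the signs independently and uniformly.

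With probability at least $2^{-D}-o(1)$, the test state lies in the core of a cube with $\mu(U)\le R^{\gamma-\eta}$. Condition on this state and on the signs of all other cubes. The Kullback–Leibler divergence between the two remaining laws of the data is
$$\frac{2c^2n}{\sigma^2}\int g_U^2\,d\mu\le CnR^{\gamma-\eta}r^{2\beta}.$$
For small $\eta$ this tends to zero, because $s>\rho(\kappa')$. The two values of $\partial_vf(y)$ differ by at least a constant times $a$. Hence every estimator errs by a constant times $n^{-s}$ with probability at least $2^{-D-1}-o(1)$. No exponent above $s$ is attainable, and we let $s\downarrow\rho(\kappa')$. ∎

**Proof of Theorem 1(c).** *Separated VAR models.* Suppose that the shock histories of $y,y'\in\operatorname{supp}\mu$ first differ $k$ steps in the past. Separation and compactness give
$$|\Pi(y-y')|\ge c\delta^k,\qquad|y-y'|\le C\|A^k\|.$$
So the histories leading into a ball of radius $r$ around $y$ lie between two sets, each defined by fixing the last $(1+o(1))\log r/\log\delta$ shocks of $y$. By the law of large numbers, $\mu$ has exact dimension $h/\log(1/\delta)$.

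Let $\phi(y)$ be the real part of $e'y$, where $e'$ is a left eigenvector for an eigenvalue of modulus $\delta_{\min}=\delta^\kappa$. Choose its phase so that $\phi\ne0$. Then
$$|\phi(y)-\phi(y')|\le C\delta^{\kappa k}\le C|\Pi(y-y')|^\kappa.$$
Whitney extension gives $\Psi\in C^\kappa$ with $\Psi(\Pi y)=\phi(y)$ and $\nabla\Psi(\Pi y)=0$ on $\operatorname{supp}\mu$. Thus $H=\phi-\Psi\circ\Pi$ satisfies the hypothesis of (b), with $\kappa'=\kappa$, in every direction $v$ with $\phi(v)\ne0$. For a scalar autoregression we can take $v$ to be the shift of $x_t$, since left eigenvectors of a companion matrix have nonzero first entry. Parts (a) and (b) give the claim.

*Example 3.* The graph is a mixing hyperbolic attractor, and $\mu$ is its SRB measure. Its negative exponents are $-\log\lambda$ and $\log b$. The series for $\Psi$ converges in $C^{\kappa'}$ for every $\kappa'<\kappa$. So $\gamma=2$, and (b) applies to $H=s-\Psi(u)$ for every $\kappa'\in(1,\kappa)$. It remains to check non-flatness.

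Fix an integer $N>\kappa$. Let $e$ be a unit contracting eigenvector of $M$, and let $\Delta_h$ be the $N$th finite difference with step $he$. With $\varphi(u)=\cos2\pi u_1$, we have, uniformly in $u$,
$$b^{-m}\Delta_{\lambda^{-m}}\Psi(u)=Z(M^{-m}u)+o(1),\qquad Z=\sum_{j\in\mathbb Z}b^j\Delta_1(\varphi\circ M^{-j-1}).$$
The series converges because its terms are $O(b^j\min\{1,\lambda^{jN}\})$. The terms have distinct Fourier frequencies and are nonzero for very negative $j$. Hence $Z\not\equiv0$.

The stable conditional measures are lifts of length measure to the graph of $\Psi$ along lines in direction $e$. Suppose that, on a set of positive measure, they were carried by countably many $C^N$ curves. Since $\Psi$ is $C^1$, its restrictions to these segments would agree almost everywhere with countably many $C^N$ functions. By Lebesgue density and $\lambda^{-N}<b$, the left side above would then tend to zero in measure on that set. Because $M$ is mixing, this forces $Z\equiv0$, a contradiction. So (a) applies, and letting $\kappa'\uparrow\kappa$ finishes the proof. ∎

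The last proof uses rare shocks to obtain approximate separation without any restriction on $\delta$.

**Lemma 5 (Sparse polynomials are rarely small).** *For almost every complex $\lambda$ with $|\lambda|<1$, and for almost every real one, the following holds. For all $B,\eta>0$ there is $\tau>0$ such that, for all large $m$, we have $|P(\lambda)|\ge e^{-\eta m}$ for every polynomial $P$ with these properties: its degree is less than $m$, $P(0)\ne0$, and it has at most $2\tau m$ nonzero coefficients, all Gaussian integers of modulus at most $B$.*

*Proof.* Fix $b<1$. These polynomials are uniformly bounded on compact subsets of the unit disc, and $|P(0)|\ge1$. By Jensen's formula and Harnack's inequality, on $|\lambda|\le b$ we have $|P(\lambda)|\ge c\prod_j|\lambda-\lambda_j|$. The product is over at most $J=J(B,b)$ zeros, and $c=c(B,b)$.

The set where $|P|<e^{-\eta m}$ is therefore covered by $J$ discs of radius $Ce^{-\eta m/J}$. For small $\tau$ and large $m$, there are at most $e^{\eta m/(2J)}$ such polynomials. The Borel–Cantelli lemma applies both to area and to length on the real axis. Intersect over countably many values of $B$, $b$ and $\eta$. ∎

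**Proof of Proposition 1(b).** If $\kappa=1$, use $r^\beta\sin(y_1/r)$ or $r^\beta\cos(y_1/r)$, where $y_1$ is the first coordinate of $y$. Both have bounded Hölder norm and $\mathcal S\le r^{2\beta}$, and one of them has $\mathcal G\ge r^{2\beta-2}/2$. So assume $\kappa>1$.

For almost every choice of coefficients, the eigenvalues are simple, nonzero, and satisfy Lemma 5. Indeed, the map from coefficients to characteristic polynomials is a submersion almost everywhere, and simple roots are local coordinates for polynomials.

Let $e$ be a left eigenvector for a leading eigenvalue $\lambda$. The companion form gives $eE\ne0$. After rescaling $e$, choose a basis $s_1,\dots,s_d$ of $\mathbb R^d$ such that $0$ and the numbers $\pm eEs_j$ are distinct Gaussian integers. Let the shock be $0$ with probability $1-\pi$, and otherwise uniform on $\{\pm s_j\}$.

Define $\phi$ as in the proof of Theorem 1(c). Since $\delta_{\min}<\delta$, we can choose the phase of $e'$ and a real vector $v$ so that $ev=0$ and $\phi(v)=1$.

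Fix $\eta>0$. Take $\tau$ from Lemma 5, with $B$ bounding the differences of the Gaussian integers above. Call a word $w$ of $m$ shocks *sparse* if at most $\tau m$ of them are nonzero, and put $y_w=\sum_{k<m}A^kEw_k$. If two sparse words first differ at index $k$, then
$$|e(y_w-y_{w'})|\ge\delta^ke^{-\eta m},\qquad|\phi(y_w-y_{w'})|\le C\delta^{\kappa k}.$$
Whitney extension gives a function $\Psi$ on $\mathbb C\cong\mathbb R^2$, with $C^\kappa$ norm at most $Ce^{\kappa\eta m}$, such that $\Psi(ey_w)=\phi(y_w)$ for all sparse $w$. Put
$$H(y)=e^{-\kappa\eta m}\big(\phi(y)-\Psi(ey)\big).$$
On bounded sets, $H$ has $C^\kappa$ norm bounded uniformly in $m$. It vanishes at every sparse $y_w$, and $\partial_vH\equiv e^{-\kappa\eta m}$.

A state whose last $m$ shocks form a sparse word $w$ lies within $C\delta^m$ of $y_w$. The other states have probability at most $2^m\pi^{\tau m}$, which is at most $\delta^{2m}$ if $\pi$ is small. This choice of $\pi$ does not depend on $m$. Hence $\|H\|_{L^2(\mu)}\le C\delta^m$.

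Define $r$ by $r^\kappa=\delta^m$. Then $\partial_vH=r^{\eta'}$, where $\eta'=\kappa^2\eta/\log(1/\delta)$. There are two cases.

- If $\beta\le\kappa$, take $g=cH$. Then $\mathcal S\le Cr^{2\kappa}$ and $\mathcal G\ge cr^{2\eta'}$.
- If $\beta>\kappa$, take $g=cr^{\beta-\kappa}H_r$. By (5), $\mathcal S\le Cr^{2\beta}$. Mollification preserves the constant $\partial_vH$, so $\mathcal G\ge cr^{2(\beta-\kappa+\eta')}$.

In both cases $\|g\|_\beta\le1$ for a small constant $c$. If $\eta$ is small enough in terms of $\theta$, these bounds contradict $\mathcal G\le C\mathcal S^\theta$ as $m\to\infty$. ∎
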